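# Few-shot Signals in Adaptive Trials: Inference without Stability Assumptions and the Minimax Cost of Prompt Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adjusted response-adaptive randomization (CARA) can use few-shot predictions from a large language model (LLM), with demonstrations taken from the trial itself. Li, Ruan, Wang and Wei (2026) prove that the resulting treatment effect estimator is asymptotically normal. They assume that the predictions have a stable limit, that their calibration is consistent, and that each prediction is fixed before assignment. We remove all three assumptions by changing how demonstrations are drawn. Consider $N$ subjects, $m$ demonstrations per prompt, and $B$ prompts per subject and arm. For every model with bounded outputs and every sequential design with overlap, our estimator is within mean square $C(1/B+m/N)/N$ of an ideal estimator with unlimited independent demonstrations. When the allocation settles, it is asymptotically normal for every $B\ge1$ and $m=o(N)$. We also prove that the minimax excess risk over the ideal variance has exact order $1/B+m/N$, over all designs, prompting strategies and estimators. The ideal variance is therefore uniformly attainable if and only if $B\to\infty$ and $m=o(N)$.

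## 1 Introduction

A CARA trial revises its assignment probabilities as outcomes arrive. An LLM can assist by turning an unstructured baseline record into a predicted outcome, using other participants as examples. The same participants then serve as demonstrations, drive the allocation, and enter the final estimate. Inference must account for all three roles.

Li et al. [2026a, Theorems 5.7 and 5.9] prove that a calibrated augmented inverse-probability-weighted (AIPW) estimator is asymptotically normal in this setting, and equivalent to one built from a limiting score. Two questions remain. First, the limiting score and the consistency of the calibration are assumed (their Assumptions 5.3 and 5.4). Stability is verified only for a fixed demonstration pool, although the composition of a trial pool changes with the allocation. Second, the equivalence comes with no rate. It does not say how long a prompt may be, or what a finite query budget costs.

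The closest later work is Li et al. [2026b]. They establish stability and asymptotic normality under regularity conditions for within-stratum demonstrations and retrieval, with a prespecified prompt size, stratum-level allocation, and predictions stored before assignment. Ruan et al. [2025] introduced the resampled few-shot predictor for nonadaptive trials with fixed $m$. That predictor is a form of bagging, whose stability is studied by Soloff et al. [2024]. For independent data, stability can replace sample splitting [Bayle et al., 2020, Chen et al., 2022]; the latter paper treats general moment problems and bagging with $m=o(\sqrt N)$. For adaptive data, the standard martingale argument uses predictions built from the past [Hadad et al., 2021, Bibaut and Kallus, 2025]. Li and Simchi-Levi [2026] obtain second-order rates for adaptive designs relative to a semiparametric efficiency benchmark. We know of no earlier minimax result in terms of prompt length and query budget.

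This paper makes three contributions.

1. We prove asymptotic normality with no stability, nuisance-consistency or predictability assumption on the signal. Prompts may contain $o(N)$ demonstrations, including subjects enrolled after the target. Allocation may be fully sequential and may depend on the whole baseline record.
2. We give a finite-sample equivalence bound of order $1/B+m/N$ that holds even when the design does not converge. Its main tool is an inequality, with optimal constant, for sums whose terms depend on the future.
3. We show that $1/B+m/N$ is the minimax excess risk, with no logarithmic gap and including the cost of learning the allocation.

## 2 Problem setup

### 2.1 Enrollment

Subject $i\le N$ has baseline record $W_i$, a stratum $Z_i\in\{1,\dots,J\}$ determined by $W_i$, and potential outcomes $Y_i(0),Y_i(1)$. We observe $O_i=(W_i,T_i,Y_i)$, where $Y_i=Y_i(T_i)$. The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$.

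### 2.2 Allocation rules

Fix $\delta\in(0,1/2)$. Treatment is $T_i=\mathbb 1\{U_i\le e_i\}$, where $U_i$ is uniform on $[0,1]$ and the probability $e_i\in[\delta,1-\delta]$ is logged. A seed $\zeta_i$ carries any other randomness used at enrollment, including that of LLM calls. Write

$$e_{i,1}=e_i,\quad e_{i,0}=1-e_i,\quad D_{i,t}=1-\frac{\mathbb 1\{T_i=t\}}{e_{i,t}},\quad \xi_i=(W_i,Y_i(0),Y_i(1),\zeta_i,U_i).$$

### 2.3 LLM-based predictions

The LLM is a pair $g=(g_0,g_1)$ of arbitrary measurable maps. Each takes a target record, an ordered list of $m$ record–outcome pairs, and an independent decoding seed, and returns a number in $[0,1]$. Any bounded output can be rescaled to this range. We take $N\ge2$, $1\le m\le N$ and $B\ge1$.

An *ideal prompt* for arm $t$ contains $m$ independent copies of $(W,Y(t))$. Let $F_t(\cdot\mid w)$ be the distribution function of its output at target $w$, and let $f_t(w)$ be the mean. The *ideal $B$-signal* $Y^\circ(t)$ averages $B$ independent draws from $F_t(\cdot\mid W)$, with independent draws for the two arms. For $B=\infty$ it is $f_t(W)$.

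### 2.4 Two design objectives

We keep the objectives of Li et al. [2026a]. Let $p(z)$ be the stratum probabilities, $\tilde v_t(z)$ the mean squared residuals after calibration, and $\mu_t^{\rm F}(z)=\Pr\{Y(t)\in\mathcal F\mid Z=z\}$ for a failure set $\mathcal F$. Objective I minimizes

$$\mathcal V(e)=\sum_z p(z)\Big\{\frac{\tilde v_1(z)}{e(z)}+\frac{\tilde v_0(z)}{1-e(z)}\Big\}$$

over $e\in[\delta,1-\delta]^J$. Objective II minimizes $\sum_zp(z)[e(z)\mu_1^{\rm F}(z)+\{1-e(z)\}\mu_0^{\rm F}(z)]$ over the same set, subject to $\mathcal V(e)\le\bar{\mathcal V}$.

## 3 Proposed method: rejection-sampled demonstrations

**Step 1. Few-shot signals.** For each subject $i$ and arm $t$, repeat the following $B$ times with fresh randomness.

- Order the other $N-1$ subjects uniformly at random.
- Scan the first $\lfloor(N-1)/4\rfloor$ of them, accepting subject $j$ with probability $\delta\,\mathbb 1\{T_j=t\}/e_{j,t}$.
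- At the $m$-th acceptance, query $g_t$ with target $W_i$ and the accepted pairs $(W_j,Y_j)$. If there are fewer than $m$ acceptances, record the output $0$.

Let $Y_i^\dagger(t)$ be the average output, and put $x_i=(1,Y_i^\dagger(0),Y_i^\dagger(1))^\top$. Rejection sampling from logged assignments is a known device in bandit evaluation [Dudík et al., 2012].

**Step 2. Calibration.** Let $\hat\theta$ collect, over $z$ and $t$, the averages

$$\frac1N\sum_i\mathbb 1\{Z_i=z\}x_ix_i^\top,\qquad \frac1N\sum_i\frac{\mathbb 1\{Z_i=z,T_i=t\}}{e_{i,t}}x_iY_i .$$

Set $\hat\beta=\Gamma(\hat\theta)$, where $\hat\beta_t(z)\in\mathbb R^3$ and $\Gamma$ is a fixed bounded Lipschitz map. The two main choices are least squares within strata. *Own-arm* calibration uses the intercept and the arm-$t$ signal, as in Li et al. [2026a]. *Joint* calibration uses both signals, as in Li et al. [2026b]. Either becomes bounded and Lipschitz after flooring the Gram eigenvalues and clipping the cross moments at fixed levels.

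**Step 3. Allocation update.** Let $\hat\vartheta$ extend $\hat\theta$ by the inverse-probability-weighted averages of $\mathbb 1\{Z=z\}Y^2$ and $\mathbb 1\{Z=z,Y\in\mathcal F\}$ in each arm. At an interim look, apply Steps 1–2 to the first $n$ subjects, once their outcomes are available, to obtain $\hat\vartheta_n$. The next allocation is the plug-in solution $\Psi(\hat\vartheta_n)$ of the chosen objective, or $1/2$ if that program is undefined or infeasible.

**Statistical inference.** After the trial, apply Steps 1–2 to all subjects. With $e_1=e$ and $e_0=1-e$, define

$$\varphi(O,x;e,\beta)=\sum_{t=0}^1(2t-1)\Big[\frac{\mathbb 1\{T=t\}Y}{e_t}+\Big(1-\frac{\mathbb 1\{T=t\}}{e_t}\Big)\beta_t(Z)^\top x\Big].$$

Put $\hat\varphi_i=\varphi(O_i,x_i;e_i,\hat\beta)$, and report

$$\hat\tau=\frac1N\sum_i\hat\varphi_i,\qquad \hat{\mathbb V}=\frac1N\sum_i(\hat\varphi_i-\hat\tau)^2 .$$

## 4 The efficiency benchmark

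Let $\theta_B$ and $\vartheta_B$ be the population moments computed with $x^\circ=(1,Y^\circ(0),Y^\circ(1))^\top$, and let $\beta_B=\Gamma(\theta_B)$. Write $x^\infty$ for $x^\circ$ when $B=\infty$. Only the squared-signal entries depend on $B$, so $|\vartheta_B-\vartheta_\infty|\le C/B$.

With $b=(1-e)\beta_1(Z)+e\beta_0(Z)$, checking the two values of $T$ gives

$$\varphi(O,x;e,\beta)=\Big(\frac Te-\frac{1-T}{1-e}\Big)(Y-b^\top x).\tag{1}$$

For a subject with the ideal signal and treatment probability $e(W)$, its variance is therefore

$$\sigma_B^2(e,\beta)=\sum_t\mathbb E\frac{\{Y(t)-b^\top x^\circ\}^2}{e_t(W)}-\tau^2.\tag{2}$$

The *ideal variance* $\sigma^2_{\rm opt}$ is the minimum of $\sigma_\infty^2(e,\beta)$ over stratum-level rules $e\in[\delta,1-\delta]^J$ and all $\beta$.

For each such $e$, the normal equations show that joint least squares minimizes (2), with value $\mathcal V(e)+\operatorname{Var}[\{\beta_1(Z)-\beta_0(Z)\}^\top x^\circ]$. Thus, at $B=\infty$, joint calibration and Objective I give $\sigma^2_{\rm opt}$. The variance in Theorem 5.7 of Li et al. [2026a], for the score $f_t$, is an average over stages of values of $\sigma_\infty^2$. It is therefore at least $\sigma_{\rm opt}^2$.

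## 5 Theoretical investigation

The population law $P$, the model $g$, the design, $m$ and $B$ may all vary with $N$. Constants $c,C>0$ depend only on $\delta$, $J$, $\Gamma$ and the bounds $M,\lambda$ below. Write

$$\gamma=m/N,\qquad \rho=1/B+m/N .$$

**Assumption 5.1 (Regularity).** *The triples $(W_i,Y_i(0),Y_i(1))$ are i.i.d. with law $P$, and $\mathbb E\,Y(t)^4\le M^4$. The variables $\zeta_i,U_i$ are i.i.d. uniform and independent of the triples.*

**Assumption 5.2 (Sequential randomization).** *Each $e_i\in[\delta,1-\delta]$ is a measurable function of $(W_i,\zeta_i)$ and $(O_j,\zeta_j)_{j<i}$.*

Assumption 5.2 permits delayed outcomes and arbitrary use of the LLM during allocation. Neither assumption restricts how the LLM responds to its demonstrations.

Let $\mathcal T$ be the $\sigma$-field generated by $(W_i,Y_i(0),Y_i(1),\zeta_i,T_i)_{i\le N}$. Let $\hat F_{i,t}$ be the distribution function, given $\mathcal T$, of one output of Step 1. Put $\Lambda_i=1+|Y_i(0)|+|Y_i(1)|$ and

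$$d_{i,t}=\int_0^1|\hat F_{i,t}(y)-F_t(y\mid W_i)|\,dy .$$

**Lemma 5.3 (Stability of the few-shot signal).** *Under Assumptions 5.1–5.2, $\|\Lambda_id_{i,t}\|_4^2\le C\gamma$.*

Lemma 5.3 supplies the stability that was previously assumed. It does not suffice for inference, because $x_i$ uses later subjects whose assignments depend on $T_i$. Using only earlier subjects would restore the martingale structure, but the bound would become $N^{-1}\sum_i\min(1,m/i)$, which is of order $\gamma\{1+\log(1/\gamma)\}$. The next lemma avoids this loss.

**Lemma 5.4 (Anticipating sums).** *Let $\xi_1,\dots,\xi_N$ be independent, and let $\mathbb E_j$ integrate out $\xi_j$. Let $X_i$ be square-integrable functions of $(\xi_1,\dots,\xi_N)$ with $\mathbb E_iX_i=0$. For $A\subseteq\{i+1,\dots,N\}$, put*

$$X_{i,A}=\prod_{j\in A}(I-\mathbb E_j)\prod_{j>i,\ j\notin A}\mathbb E_j\;X_i .$$

*For all positive $a_0,\dots,a_{N-1}$,*

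$$\mathbb E\Big(\sum_iX_i\Big)^2\le\Big(\sum_{k=0}^{N-1}\frac1{a_k}\Big)\sum_i\sum_Aa_{|A|}\,\mathbb EX_{i,A}^2 .$$

*The constant $\sum_k1/a_k$ is optimal for every choice of weights.*

Dependence on the past carries no penalty here, which is what allows an arbitrary design. The choice $a_k=(k+1)(k+2)$ gives a discrete counterpart of the Skorohod integral estimate of Alòs and Nualart [1998], who require two derivatives in the future only.

Call a moment vector *regular* if all $p(z)$ and $\tilde v_t(z)$ are positive. Under Objective II, require also $\bar{\mathcal V}>\min\mathcal V$ and $\mu_1^{\rm F}(z)\ne\mu_0^{\rm F}(z)$ for all $z$. These are the nondegeneracy conditions of Li et al. [2026a].

**Theorem 5.5 (Design consistency).** *Under Assumptions 5.1–5.2, for nonrandom $n$ with $\max(2,m)\le n\le N$,*

$$\mathbb E|\hat\vartheta_n-\vartheta_B|^2\le Cm/n .$$

*If $m=o(n)$ and every limit point of $\vartheta_B$ is regular, then $\Psi(\hat\vartheta_n)-\Psi(\vartheta_B)\to0$ in probability.*

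**Theorem 5.6 (Asymptotic normality).** *Let Assumptions 5.1–5.2 hold, let $m=o(N)$, and let $B\ge1$ be arbitrary. Suppose that nonrandom functions $e_i^*(w)\in[\delta,1-\delta]$ satisfy*

$$\frac1N\sum_i\mathbb E|e_i-e_i^*(W_i)|\to0,\tag{3}$$

*and that $\sigma_N^2=N^{-1}\sum_i\sigma_B^2(e_i^*,\beta_B)$ is bounded away from zero. Then*

$$\sqrt N(\hat\tau-\tau)/\sigma_N\xrightarrow{\rm d}\mathcal N(0,1),\qquad \hat{\mathbb V}-\sigma_N^2\xrightarrow{\rm p}0 .$$

Theorem 5.5, applied along the worst sequence of looks, verifies (3) for Step 3 with any number of prespecified looks. It requires regular limit points and $m=o(n)$ at the first look, before which the allocation is prespecified. In particular, take a fixed model, fixed stage fractions, $B\to\infty$, and own-arm calibration whose floor and clipping are inactive at the population moments. Then $\sigma_N^2$ converges to the variance in Theorem 5.7 of Li et al. [2026a], with no need for their Assumptions 5.3 and 5.4.

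Let $\hat\tau_B=N^{-1}\sum_i\varphi(O_i,x_i^\circ;e_i,\beta_B)$ be the ideal estimator on the realized assignments, and define $\hat\tau_\infty$ likewise.

**Theorem 5.7 (Finite-sample equivalence).** *Under Assumptions 5.1–5.2 alone, the ideal signals can be coupled with the actual ones so that*

$$N\,\mathbb E(\hat\tau-\hat\tau_B)^2\le C\Big(\gamma+\frac{\sqrt\gamma}B\Big),\qquad N\,\mathbb E(\hat\tau-\hat\tau_\infty)^2\le C\rho .$$

Theorem 5.7 replaces the $o_p(N^{-1/2})$ statement of Li et al. [2026a, Theorem 5.9] by a rate, and that rate includes the error from estimating the calibration.

We now ask whether another method can do better. Let $\mathcal M$ contain the pairs $(P,g)$ with $\mathbb E\,Y(t)^4\le M^4$ for which the second-moment matrix of $\mathbb 1\{Z=z\}(x^\infty,Y(t))$ is at least $\lambda I_4$, for all $z,t$.

A *procedure* may see all $N$ baseline records and assign treatments sequentially by any rule. It may make $4NB$ LLM calls at any times, each with any target and any $m$ demonstrations, real or fabricated. It has no other access to $(P,g)$, and it returns an estimate $\tilde\tau$.

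**Theorem 5.8 (Minimax cost of few-shot prompting).** *There are absolute constants $M_0,\lambda_0,C_0>0$ such that the following hold whenever $M\ge M_0$ and $0<\lambda\le\lambda_0/J$.*

*(i) For all $N$, $m$ and $B$,*

$$\frac{\rho}{181}\le\inf_{\rm procedures}\ \sup_{\mathcal M}\big\{N\,\mathbb E(\tilde\tau-\tau)^2-\sigma_{\rm opt}^2\big\}\le C\rho .$$

*A two-stage design attains the upper bound. The lower bound remains true when the loss $N(\tilde\tau-\tau)^2$ is truncated at $C_0\min(B,N/m)$.*

*(ii) Suppose $\Gamma$ agrees with own-arm or joint least squares on $\mathcal M$. Every procedure whose design satisfies Assumption 5.2 has $\sup_{\mathcal M}N\,\mathbb E(\tilde\tau-\hat\tau_\infty)^2\ge\delta^2\rho/362$.*

Part (ii) shows that the rate $\rho$ in Theorem 5.7 is optimal. Part (i) yields an exact threshold.

**Corollary 5.9 (Attainability).** *In the setting of Theorem 5.8, procedures with $\sqrt N(\tilde\tau-\tau)/\sigma_{\rm opt}\xrightarrow{\rm d}\mathcal N(0,1)$ along every sequence in $\mathcal M$ exist if and only if $B\to\infty$ and $m=o(N)$. In that case the method of Section 3 is one of them.*

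## 6 Discussion

In the worst case, a trial supplies about $N/m$ independent prompts for each target. Raising $B$ beyond $N/m$ therefore improves the minimax excess risk by at most a constant factor. A particular LLM may behave better than this worst case.

The guarantees in Theorems 5.5–5.7 concern the signals of Section 3, which are recomputed at each analysis. They do not cover stored predictions from uniformly drawn pools. The number of strata is fixed, and the dependence of the constants on $\delta$ has not been optimized. Wald inference still needs a condition such as (3), since it can fail under nonconvergent allocation even without an LLM [Bibaut and Kallus, 2025]. We report no simulations.

# Technical appendices

We repeatedly use Burkholder's inequality in the form $\|\sum_iX_i\|_4^2\le C\sum_i\|X_i\|_4^2$ for martingale differences $X_i$.

## A Proof of Lemma 5.3

**Step 1. Representing the sampler.** Fix all coordinates of the $\xi_j$ except the $U_j$. A possible assignment vector then determines every $e_j$, so the event that this vector occurs is a product of intervals in $(U_1,\dots,U_N)$. Hence the $U_j$ are independent given $\mathcal T$. Each is uniform on $[0,e_j]$ if $T_j=1$, and on $(e_j,1]$ if $T_j=0$.

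Fix $t$. Put $I_j=\mathbb 1\{U_j\le\delta\}$ if $t=1$, and $I_j=\mathbb 1\{U_j>1-\delta\}$ if $t=0$. Given $\mathcal T$, the $I_j$ have exactly the law of the sampler's acceptance coins, and $I_j=1$ implies $Y_j=Y_j(t)$. Unconditionally they are i.i.d. Bernoulli$(\delta)$, independent of all records and potential outcomes.

Consider $n$ candidates $\xi_1,\dots,\xi_n$, a target $w$, and a measurable $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$. Let $\nu$ be the position of the $m$-th success among the $I_j$, extending the i.i.d. sequence if necessary. If $\nu\le\lfloor n/4\rfloor$, let $G$ be the mean over decoding of $\phi(g_t)$ at target $w$ with those $m$ pairs $(W_j,Y_j(t))$. Otherwise let $G=0$. Define

$$R(w;\xi_1,\dots,\xi_n)=\operatorname{Sym}G-\int\phi\,dF_t(\cdot\mid w),$$

where Sym averages over the $n!$ orders. Taking the candidates to be $\xi_{-i}=(\xi_j)_{j\ne i}$ gives

$$\int\phi\,d\hat F_{i,t}-\int\phi\,dF_t(\cdot\mid W_i)=\mathbb E\{R(W_i;\xi_{-i})\mid\mathcal T\}.\tag{4}$$

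The function $R$ does not involve the design.

**Step 2. Bounds on $R$.** Let $R_A=\prod_{j\in A}(I-\mathbb E_j)\prod_{j\notin A}\mathbb E_jR$ be its Hoeffding components. We claim that, for every $w$,

$$|\mathbb ER|+\|R\|_4^2+\sum_A(|A|+1)(|A|+2)\,\mathbb ER_A^2\le Cm/n.\tag{5}$$

If $n<4$, then $R$ is a constant in $[-1,0]$ and (5) is immediate. Otherwise $\mathbb EG=\Pr(\nu\le\lfloor n/4\rfloor)\int\phi\,dF_t(\cdot\mid w)$ and $\mathbb E\nu=m/\delta$. Markov's inequality gives $(\mathbb ER)^2\le|\mathbb ER|\le8m/(\delta n)$.

Let $\ell=\lceil2m/\delta\rceil$. A block of $\ell$ indicators has fewer than $m$ successes with probability at most $1/2$. Thus $\Pr\{\nu>(r-1)\ell\}\le2^{1-r}$. Write $G=\sum_{r\ge1}G_r$, where $G_r=G\,\mathbb 1\{(r-1)\ell<\nu\le r\ell\}$. The function $G_r$ depends only on the first $q=\min(r\ell,\lfloor n/4\rfloor)$ candidates, and $\mathbb EG_r^4\le\mathbb EG_r^2\le2^{1-r}$.

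The variable $H_r=\operatorname{Sym}G_r-\mathbb EG_r$ is a centered U-statistic of order $q$. It is an average of means of $\lfloor n/q\rfloor$ independent centered copies of $G_r$ [Hoeffding, 1963]. Therefore

$$\|H_r\|_4\le C(r\ell/n)^{1/2}2^{-r/4}.$$

Next symmetrize $G_r$ over its own $q$ arguments, which does not increase its $L^2$ norm. Let $v_k$ be the squared norm of one degree-$k$ component of the resulting kernel, so that $\sum_{k\ge1}\binom qkv_k\le2^{1-r}$. The degree-$k$ part of $H_r$ has squared norm $\binom qk^2v_k/\binom nk$ [Hoeffding, 1948], which is at most $(q/n)^k\binom qkv_k$. Since $q/n\le1/4$, we have $(k+1)(k+2)(q/n)^k\le6q/n$ for $k\ge1$. Hence

$$\sum_A(|A|+1)(|A|+2)\,\mathbb E(H_r)_A^2\le6(r\ell/n)2^{1-r}.$$

The square root of the left side is a norm. Summing both norm bounds over $r$ proves (5).

**Step 3. Conclusion.** Take $\phi=\mathbb 1\{\cdot>y\}$ in (4). The variable $\Lambda_i$ is $\mathcal T$-measurable, and $(\Lambda_i,W_i)$ is independent of $\xi_{-i}$. Conditional Jensen and (5) give $\|\Lambda_i\{\hat F_{i,t}(y)-F_t(y\mid W_i)\}\|_4\le C\sqrt\gamma$. Integrate over $y$ using Minkowski's inequality. □

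## B Proof of Lemma 5.4

Take distinct pairs $(i,A)$ and $(i',A')$ with $|A|=|A'|$. The sets $\bar A=\{i\}\cup A$ and $\bar A'=\{i'\}\cup A'$ are distinct and have equal size. Let $l$ be the largest element of their symmetric difference, say $l\in\bar A$.

The set $\bar A'\setminus\bar A$ is nonempty and lies below $l$, so $l>i'$. As $l\notin A'$, the variable $X_{i',A'}$ does not depend on $\xi_l$. Also $\mathbb E_lX_{i,A}=0$. This holds by construction if $l\in A$, and by $\mathbb E_iX_i=0$ and commutativity if $l=i$. The two variables are therefore orthogonal.

Since $X_i=\sum_AX_{i,A}$, the triangle inequality across degrees gives

$$\Big\|\sum_iX_i\Big\|_2\le\sum_{k=0}^{N-1}\Big(\sum_i\sum_{|A|=k}\mathbb EX_{i,A}^2\Big)^{1/2}.$$

Cauchy–Schwarz with weights $a_k$ proves the inequality. For independent fair signs $\xi_j$ and $X_i=a_{N-i}^{-1}\prod_{j=1}^N\xi_j$, both sides of the lemma equal $(\sum_k1/a_k)^2$. □

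## C Proof of Theorem 5.5

The first $n$ subjects form a trial satisfying the assumptions, so we may prove the moment bound for $n=N$.

**Step 1. Coupling.** Given $\mathcal T$, all outputs are independent. We may therefore realize them as $\hat F_{i,t}^{-1}(V_{i,t,k})$, $k\le B$, using i.i.d. uniforms independent of the $\xi_j$. Define the ideal outputs as $F_t^{-1}(V_{i,t,k}\mid W_i)$. Given $\mathcal T$, a paired difference has absolute mean $d_{i,t}$, and it is bounded by $1$. Thus

$$\mathbb E\{|Y_i^\dagger(t)-Y_i^\circ(t)|\mid\mathcal T\}\le d_{i,t},\qquad \operatorname{Var}\{Y_i^\dagger(t)-Y_i^\circ(t)\mid\mathcal T\}\le d_{i,t}/B.\tag{6}$$

Let $\mathcal G_i$ be generated by the $\xi_j$ and $V_{j,t,k}$ with $j\le i$.

**Step 2. Moments.** Let $\theta^\circ$ be $\hat\theta$ computed from the $x_i^\circ$. Then $\theta^\circ-\theta_B$ is an average of $\mathcal G_i$-martingale differences with bounded fourth moments. Its $L^4$ norm is at most $C/\sqrt N$.

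Next write $\hat\theta-\theta^\circ=N^{-1}\sum_i\Delta_i$. The $\Delta_i$ are independent given $\mathcal T$, and $|\Delta_i|\le C\Lambda_i|x_i-x_i^\circ|$. Their conditionally centered average has $L^4$ norm at most $C/\sqrt N$. By (6), $|\mathbb E(\Delta_i\mid\mathcal T)|\le C\Lambda_i(d_{i,0}+d_{i,1})$. Lemma 5.3 and $\gamma\ge1/N$ now give

$$\|\hat\theta-\theta_B\|_4+\|\hat\beta-\beta_B\|_4\le C\sqrt\gamma.\tag{7}$$

The remaining entries of $\hat\vartheta-\vartheta_B$ are martingale averages with mean square at most $C/N$.

**Step 3. Continuity of $\Psi$.** At a regular vector, $\mathcal V$ is strictly convex, so Objective I has a unique solution. For Objective II we follow Li et al. [2026a, Appendix F]. The midpoint of two distinct solutions would satisfy the precision constraint strictly. It would then minimize the linear objective over the whole cube. That minimizer is a vertex, which cannot be such a midpoint.

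Strict feasibility and convexity make the feasible set continuous in the moments. Berge's maximum theorem therefore makes $\Psi$ continuous at regular vectors under both objectives. Since $\vartheta_B$ is bounded, a subsequence argument finishes the proof. □

## D Proof of Theorem 5.6

Theorem 5.7, whose proof does not use the present theorem, gives $\hat\tau-\hat\tau_B=o_p(N^{-1/2})$. The variables $\psi_i=\varphi(O_i,x_i^\circ;e_i,\beta_B)-\tau$ are $\mathcal G_i$-martingale differences with bounded fourth moments, so the conditional Lindeberg condition holds. By (1),

$$\mathbb E(\psi_i^2\mid\mathcal G_{i-1})=\sum_t\mathbb E\Big[\frac{\{Y_i(t)-b_i^\top x_i^\circ\}^2}{e_{i,t}}\Bigm|\mathcal G_{i-1}\Big]-\tau^2,$$

where $b_i$ is computed from $e_i$ and $\beta_B$. Replacing $e_i$ by $e_i^*(W_i)$ changes the integrand by at most $C\Lambda_i^2|e_i-e_i^*(W_i)|$. Cauchy–Schwarz and (3) give $N^{-1}\sum_i\mathbb E(\psi_i^2\mid\mathcal G_{i-1})-\sigma_N^2\to0$ in $L^1$. The martingale central limit theorem [Hall and Heyde, 1980, Corollary 3.1] yields the normal limit.

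The differences $\psi_i^2-\mathbb E(\psi_i^2\mid\mathcal G_{i-1})$ are orthogonal with bounded variance, so $N^{-1}\sum_i\psi_i^2-\sigma_N^2\to0$ in probability. Finally,

$$|\hat\varphi_i-\hat\tau-\psi_i|\le C(|\hat\beta-\beta_B|+|x_i-x_i^\circ|)+|\hat\tau-\tau|.$$

The average square of the right side is $o_p(1)$ by (6), (7) and Lemma 5.3. Cauchy–Schwarz proves the claim for $\hat{\mathbb V}$. □

## E Proof of Theorem 5.7

**Step 1. Decomposition.** Use the coupling of Appendix C. Let $\bar D$ be the vector with blocks $(2t-1)N^{-1}\sum_i\mathbb 1\{Z_i=z\}D_{i,t}x_i$, and let $\bar D^\circ$ use $x_i^\circ$ instead. Then

$$\hat\tau-\hat\tau_B=\hat\beta^\top(\bar D-\bar D^\circ)+(\hat\beta-\beta_B)^\top\bar D^\circ .$$

The vector $\bar D^\circ$ is an average of bounded martingale differences. By (7) and Hölder's inequality, the second term has mean square at most $C\gamma/N$. Since $\hat\beta$ is bounded, it remains to control, for each $z,t,t'$,

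$$S=\sum_i\mathbb 1\{Z_i=z\}D_{i,t}\{Y_i^\dagger(t')-Y_i^\circ(t')\}.$$

Conditional independence, (6) and Lemma 5.3 give $\mathbb E\operatorname{Var}(S\mid\mathcal T)\le CN\sqrt\gamma/B$.

**Step 2. The anticipating term.** Take $R$ from Appendix A with arm $t'$ and $\phi(y)=y$, and set

$$X_i=\mathbb 1\{Z_i=z\}D_{i,t}R(W_i;\xi_{-i}).$$

By (4), $\mathbb E(S\mid\mathcal T)=\mathbb E(\sum_iX_i\mid\mathcal T)$. Only the factor $D_{i,t}$ involves $U_i$, and it integrates to zero over $U_i$. Hence $\mathbb E_iX_i=0$.

The multiplier $\mathbb 1\{Z_i=z\}D_{i,t}$ is bounded by $1/\delta$ and depends only on $\xi_1,\dots,\xi_i$. Therefore

$$X_{i,A}=\mathbb 1\{Z_i=z\}D_{i,t}\sum_{A'\subseteq\{1,\dots,i-1\}}R_{A\cup A'}(W_i;\xi_{-i}).$$

Take $a_k=(k+1)(k+2)$, which is increasing and has $\sum_k1/a_k\le1$. Orthogonality of the components of $R$ and (5) give $\sum_Aa_{|A|}\mathbb EX_{i,A}^2\le C\gamma$. Lemma 5.4 and conditional Jensen yield $\mathbb E[\{\mathbb E(S\mid\mathcal T)\}^2]\le CN\gamma$. This proves the first bound.

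**Step 3. Passing to $B=\infty$.** The difference $\hat\tau_B-\hat\tau_\infty$ is an average of martingale differences bounded by $C(|\beta_B-\beta_\infty|+|x_i^\circ-x_i^\infty|)$. Each has mean square at most $C/B$, which gives the second bound. □

## F Proof of the upper bound in Theorem 5.8

If $m\ge cN$ for a small constant $c$, balanced inverse probability weighting has normalized risk at most $C\le C'\rho$. We may therefore assume that the pilots below contain more than $m$ subjects. The construction combines pooled propensities [Hahn et al., 2011], fold-specific designs [Li and Owen, 2024], and a three-fold rotation [Ruan et al., 2025].

**Step 1. The criterion.** For $\eta=(e,b)$, write

$$Q(\eta;\vartheta)=\sum_{z,t}\mathbb E[\mathbb 1\{Z=z\}\{Y(t)-b(z)^\top x\}^2]/e_t(z),$$

viewed as a linear function of the moment vector $\vartheta$. Let $\mathcal K$ be the convex set where $e\in[\delta,1-\delta]^J$ and $|b(z)|\le2M/\lambda$. By (2) and the normal equations, some $\eta^*\in\mathcal K$ minimizes $Q(\cdot;\vartheta_\infty)$, with value $\sigma^2_{\rm opt}+\tau^2$. On $\mathcal K$,

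$$|Q(\eta;\vartheta)-Q(\eta';\vartheta)|\le C|\vartheta||\eta-\eta'|.\tag{8}$$

Move $(e(z),b(z))$ in direction $(a,v)$, and put $a_t=(2t-1)a$. The $(z,t)$ term of $Q(\cdot;\vartheta_\infty)$ has second derivative

$$\frac2{e_t}\mathbb E\Big[\mathbb 1\{Z=z\}\Big\{v^\top x^\infty+\frac{a_t}{e_t}(Y(t)-b^\top x^\infty)\Big\}^2\Big]\ge2\lambda\Big\{\frac{a^2}{e_t^2}+\Big|v-\frac{a_tb}{e_t}\Big|^2\Big\}.$$

This is at least $c(a^2+|v|^2)$, so the criterion is strongly convex. If $\hat\eta$ minimizes $Q(\cdot;\tilde\vartheta)$ on $\mathcal K$, then (8) gives

$$c|\hat\eta-\eta^*|^2\le Q(\hat\eta;\vartheta_\infty)-Q(\eta^*;\vartheta_\infty)\le C|\tilde\vartheta-\vartheta_\infty||\hat\eta-\eta^*|.\tag{9}$$

**Step 2. The procedure.** Split the subjects into three folds of nearly equal sizes $N_k$, indexed modulo $3$. Stage 1 enrolls a pilot of $r_kN_k=\lfloor\delta N_k\rfloor$ subjects from each fold, with treatment probability $1/2$.

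For fold $k$, compute the moment estimate $\tilde\vartheta$ of Section 3 within the pilot of fold $k+1$. Let $\hat\eta=(\hat e,\hat b)$ be a measurable minimizer as in Step 1. Treat the remaining subjects of fold $k$ with probability

$$\frac{\hat e(z)-r_k/2}{1-r_k}\in[\delta/2,1-\delta/2].$$

The assignment rules in fold $k$ then average to $\hat e(z)$.

Give every subject of fold $k$ a signal $x_i$ from $B$ prompts per arm, using the pilot of fold $k+1$ as the sampler's candidates. Let $\varphi_i$ be the right side of (1) with $e=\hat e(Z_i)$ and $b=\hat b(Z_i)$. Return $\tilde\tau=N^{-1}\sum_i\varphi_i$. At most $4NB$ calls are used.

**Step 3. Orthogonality of the folds.** Let $\Xi_k$ collect the $\xi_i$ of fold $k$ and the randomness of all prompts whose target is in that fold. These three blocks are independent, and $S_k=\sum_{i\in\text{fold }k}(\varphi_i-\tau)$ is a function of $(\Xi_k,\Xi_{k+1})$.

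Condition on $(\Xi_{k+1},\Xi_{k+2})$, and let $\vartheta'$ be the conditional moment vector of a subject in fold $k$. The $\varphi_i$ in that fold are now independent. Because their assignment rules average to $\hat e$, their means average to $\tau$ and their second moments average to $Q(\hat\eta;\vartheta')$. Hence $S_k$ is conditionally centered, and by Jensen's inequality

$$\mathbb ES_k^2\le N_k\{\mathbb EQ(\hat\eta;\vartheta')-\tau^2\}.$$

Also $\mathbb ES_kS_{k+1}=0$, since $S_{k+1}$ is fixed by the conditioning. This covers all three pairs of folds.

**Step 4. The excess risk.** Let $\Delta=Y^\dagger(t)-f_t(W)$ for a subject in fold $k$. Given that subject's record and potential outcomes, the representation in Appendix A and (5) give $|\mathbb E\Delta|\le C\gamma$ and $\mathbb E\Delta^2\le C\rho$. The entries of the moment vector are at most quadratic in the signals. Expanding them gives

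$$|\mathbb E\vartheta'-\vartheta_\infty|\le C\rho,\qquad \mathbb E|\vartheta'-\vartheta_\infty|^2\le C\rho .$$

Theorem 5.5 gives $\mathbb E|\tilde\vartheta-\vartheta_\infty|^2\le C\rho$, so every term in (9) has expectation at most $C\rho$. By linearity and (8),

$$Q(\hat\eta;\vartheta')\le Q(\hat\eta;\vartheta_\infty)+Q(\eta^*;\vartheta'-\vartheta_\infty)+C|\vartheta'-\vartheta_\infty||\hat\eta-\eta^*|.$$

Taking expectations gives $\mathbb EQ(\hat\eta;\vartheta')\le\sigma_{\rm opt}^2+\tau^2+C\rho$. Step 3 completes the proof. □

## G Proof of the lower bounds in Theorem 5.8

We use the van Trees inequality [Gill and Levit, 1995]. In a smooth one-parameter model with Fisher information $\mathcal I$, under the cosine-squared prior on an interval of half-length $a$, every estimator has Bayes squared error at least $1/(\mathbb E\mathcal I+\pi^2/a^2)$.

Put $n_*=\min(B,N/m)$, $\kappa=1/(181n_*)$ and $K^2=8\pi^2/\kappa$. Then $\kappa\ge\rho/362$ and $K/\sqrt N\le120$.

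**Step 1. A prior on $(P,g)$.** Give $\tau$ the cosine-squared prior on $[-K/\sqrt N,K/\sqrt N]$. Take $m$ types, each with $L$ atoms. Independently give each atom $a$ a uniform label in $[0,1]$ and a hidden value $h_a$ from the cosine-squared prior on $[1/4,3/4]$. For each ordered pair $(a,a')$ of the same type, including $a=a'$, draw an independent bit $X_{aa'}\sim\text{Bernoulli}(h_a)$.

A subject is a uniformly chosen atom. Its record shows the type, the label, an independent fair bit $\chi$, and an independent uniform stratum. Its outcomes are

$$Y(t)=h_a+(t-\tfrac12)\tau+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,1),$$

with independent noise. The map $g_0$ returns the target's bit $\chi$. The map $g_1$ returns $X_{aa'}$, where $a$ is the target's atom and $a'$ is the first atom of the same type among the demonstrations. It returns $0$ if either atom does not exist.

Thus $f_0=\chi$ and $f_1=q\bar X_a$, where $q=1-(1-1/m)^m\ge1/2$ and $\bar X_a=L^{-1}\sum_{a'}X_{aa'}$. The prior mean of $(\bar X_a-h_a)^2$ is at most $1/(4L)$. Taking $e=1/2$ and $b^\top x^\infty=\bar X_a$ in (2) shows that the prior mean of $\sigma_{\rm opt}^2$ is at most $4+1/L$.

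As $L\to\infty$, the matrices defining $\mathcal M$ converge in probability to $1/J$ times the second-moment matrix of $(1,\chi,qh,h+(t-\frac12)\tau+\varepsilon)$. This matrix is uniformly positive definite for $q\in[1/2,1]$ and $|\tau|\le120$. The fourth moments of the outcomes are uniformly bounded. For suitable absolute $M_0$ and $\lambda_0$, the prior probability of $\mathcal M$ therefore tends to one.

**Step 2. The limiting experiment.** The enrolled atoms are distinct with probability at least $1-N^2/L$. Almost surely, no call contains the label of an unenrolled atom. To see this, run the procedure against a model that recognizes only enrolled atoms. Its finitely many calls are independent of the other labels, which are continuous. The two runs therefore agree almost surely.

Outside an event of vanishing probability, the experiment can thus be coupled with the following one. Subjects have independent uniform types and independent hidden values $h_i$. Each call reveals at most one bit $X_{ij}\sim\text{Bernoulli}(h_i)$, where $i$ and $j$ are enrolled and share a type.

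Let $\mathcal D$ be the full transcript, including the procedure's seeds. Suppose that $k_i$ distinct bits with first index $i$ are revealed, of which $s_i$ equal one. Then $\sum_ik_i\le4NB$ and $\mathbb Ek_i\le1+(N-1)/m$, so

$$\frac1N\sum_i\mathbb Ek_i\le4n_*.$$

The procedure's choices depend only on the preceding transcript. Up to a factor free of $(\tau,h)$, the likelihood is therefore

$$\prod_i\exp\big[-\tfrac12\{Y_i-h_i-(T_i-\tfrac12)\tau\}^2\big]\,h_i^{s_i}(1-h_i)^{k_i-s_i}.$$

It is smooth in the parameters, and it shows that the $h_i$ are independent given $(\mathcal D,\tau)$.

**Step 3. Uncertainty about the hidden values.** The score for $h_i$ is $\varepsilon_i+(s_i-k_ih_i)/\{h_i(1-h_i)\}$. Its terms are martingale differences in the order in which they are revealed. Since $h_i(1-h_i)\ge3/16$, the average information is at most $1+\frac{16}3\mathbb Ek_i$.

Apply van Trees to the estimator $\mathbb E(h_i\mid\mathcal D,\tau)$ with the other parameters fixed. Jensen's inequality over those parameters and over $i$ gives

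$$\frac1N\sum_i\mathbb E\operatorname{Var}(h_i\mid\mathcal D,\tau)\ge\frac1{16\pi^2+1+64n_*/3}\ge\kappa.\tag{10}$$

**Step 4. Part (i).** With $h$ known, the score for $\tau$ is $S=\sum_i(T_i-\frac12)\varepsilon_i$. This is a martingale sum, so $\mathbb ES^2=N/4$ under every design. With $h$ integrated out, the score is $\mathbb E(S\mid\mathcal D,\tau)$. By posterior independence and (10), its mean square is

$$\frac N4-\mathbb E\operatorname{Var}(S\mid\mathcal D,\tau)=\frac N4-\frac14\sum_i\mathbb E\operatorname{Var}(h_i\mid\mathcal D,\tau)\le\frac N4(1-\kappa).$$

Apply van Trees to the projection of $\tilde\tau$ onto the support of the prior. Projection reduces the error and bounds it by $2K/\sqrt N$. Hence

$$\mathbb E\min\{N(\tilde\tau-\tau)^2,4K^2\}\ge\frac1{(1-\kappa)/4+\kappa/8}\ge4+2\kappa .$$

This loss is bounded. With $N,m,B$ fixed and $L\to\infty$, the bound therefore holds up to $o(1)$ in the original experiment restricted to $\mathcal M$. Subtracting the prior mean of $\sigma_{\rm opt}^2$ shows that the supremum in (i) is at least $2\kappa\ge\rho/181$. The truncation level $4K^2$ is an absolute multiple of $n_*$.

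**Step 5. Part (ii).** As $L\to\infty$, the population least-squares prediction for subject $i$ converges in probability to $h_i+\tau/2$ in arm 1. In arm 0 it converges to $h_i-\tau/2$ under joint calibration, and to $1/2-\tau/2$ under own-arm calibration.

In the limiting experiment, $\hat\tau_\infty$ is thus a function of $(\mathcal D,\tau)$ plus $N^{-1}\sum_ic_ih_i$. Here $c_i$ equals $D_{i,1}-D_{i,0}$ or $D_{i,1}$, respectively. In both cases $c_i$ is determined by $\mathcal D$ and $|c_i|\ge\delta$. Posterior independence and (10) give $N\,\mathbb E(\tilde\tau-\hat\tau_\infty)^2\ge\delta^2\kappa$. Fatou's lemma transfers this bound to the supremum over $\mathcal M$. □

## H Proof of Corollary 5.9

Suppose that $B\to\infty$ and $m=o(N)$. Use joint calibration with eigenvalue floor $\lambda$ and clipping level $M$, which is exact least squares on $\mathcal M$. Start with balanced allocation, and make one Objective I update after $n=\lceil\sqrt{mN}\rceil$ subjects. This uses at most $4NB$ calls, and $m=o(n)$ and $n=o(N)$.

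All limit points of the moments are regular, and $\sigma_{\rm opt}^2$ is bounded away from zero on $\mathcal M$. Theorem 5.5 gives (3). Section 4 and $|\vartheta_B-\vartheta_\infty|\to0$ give $\sigma_N^2-\sigma_{\rm opt}^2\to0$. Theorem 5.6 then gives the stated limit.

Conversely, suppose that $\min(B,N/m)\le n_0$ along a subsequence. For any procedures, Theorem 5.8(i) provides models in $\mathcal M$ along which

$$\mathbb E\min\{N(\tilde\tau-\tau)^2,C_0n_0\}-\sigma_{\rm opt}^2$$

stays above a positive constant. The loss is bounded and continuous, and $\sigma_{\rm opt}$ is bounded. The stated normal limit would therefore make the limit superior of this difference at most zero, a contradiction. □
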